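# A Short Convergence Proof and a Corrected Time Bound for Privacy-Preserving Quantized Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the event-triggered averaging algorithm of Rikos, Charalambous, Johansson and Hadjicostis, in which a node masks its initial state with an offset and cancels it in at most $L_{\max}+1$ installments. Their main theorem states that consensus takes at most $m^2(L_{\max}+1+n)$ steps on every strongly connected digraph with $n$ nodes and $m$ edges. We show that this bound is false: more than $2^{n-2}$ steps can be needed when $m=2n-2$. We give a short proof of a corrected theorem. On every strongly connected digraph, all nodes permanently hold the exact average after at most $m(2W-m)(n+L_{\max}/2)$ steps, where $W$ depends only on the digraph. Balanced digraphs have $W=m$, so the original bound holds for them. We also show that the numerators and denominators representing the average eventually stop changing. For that event our bound is exponential, unless $n$ and the sum of the initial states are coprime.

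## I. Introduction

In the *quantized average consensus* problem, the nodes of a network compute the average of their integer initial states by exchanging integer messages. Rikos and Hadjicostis [2] proposed a deterministic solution for digraphs, in which pairs of integers, called masses, are forwarded in round-robin order and added when they meet. Rikos, Charalambous, Johansson and Hadjicostis [1] added a privacy mechanism: a node lowers its initial state and restores the difference over several later transmissions.

The main theorem of [1], Theorem 2, asserts convergence on every strongly connected digraph within $m^2(L_{\max}+1+n)$ steps. The only argument for it that we know is the one in [1]. It follows a largest mass through mergers and obstructions and imports three results: a lemma on largest masses, the convergence theorem of [2], and the claim that a mass forwarded in round-robin order reaches all nodes in $m^2$ steps. The last claim fails on general digraphs, and so does the stated bound. **The theorem therefore cannot be proved as stated.**

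This paper makes two contributions:

- i) a short proof of finite-time convergence on all strongly connected digraphs, which on balanced digraphs gives the bound of [1] for the time needed to obtain the exact average;
- ii) lower bounds that refute the original estimate and identify the families of digraphs on which this time is polynomial.

### A. Approach and related work

The proof has two ingredients. First, a potential function shows that a message merges or stops in at most $2n-2$ steps of the entire execution. Second, a cut argument shows that every node transmits in any long enough interval without such a step. We then discard the intervals that contain a merger or a stop, without analyzing them. The only outside fact used is that a finite irreducible Markov chain has a unique, positive stationary distribution.

The use of a largest mass and the idea of counting masses come from [2]. The plan of first waiting for the offsets to cancel comes from [1]. Round-robin forwarding is known elsewhere as the rotor-router model [3]. A single rotor walk covers a balanced digraph in polynomial time [4], and on general digraphs its visit frequencies follow the stationary distribution of the random walk [5]. Our cut argument adapts one used by Tardos for chip-firing [6], with weights given by the period vector of Björner and Lovász [7]. The digraph in our counterexample is the standard one on which a random walk has exponential hitting time; see, e.g., [8]. Eriksson [9] found a similar failure of polynomial bounds for chip-firing on digraphs.

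### B. Organization of the paper

Sections II and III describe the algorithm and the convergence times. Section IV gives the corrected theorem, Section V the lower bounds, and Section VI the remaining question. The lemmas are proved where they are stated, and the other results in the appendices. The privacy guarantees of [1] are not examined.

## II. Notation and Preliminaries

### A. Notation

A *mass* is a pair $(z,y)$ of integers with $z\ge1$, and its *ratio* is $y/z$. Masses are added componentwise and ordered lexicographically: $(z,y)\succeq(z',y')$ if $z>z'$, or if $z=z'$ and $y\ge y'$.

### B. Graph Theory

Throughout, $\mathcal G_d=(\mathcal V,\mathcal E)$ is a strongly connected digraph with $n\ge2$ nodes and $m$ edges, without self-edges or parallel edges. Node $v_j$ has in-neighbors $\mathcal N_j^-$ and out-degree $\mathcal D_j^+$. The digraph is *balanced* if each node has equal in-degree and out-degree. This includes every network with bidirectional links.

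Let $\pi$ be the stationary distribution of the simple random walk on $\mathcal G_d$. Let $w_j$ be proportional to $\pi_j/\mathcal D_j^+$, scaled so that $\min_j w_j=1$. Stationarity reads

$$\mathcal D_j^+w_j=\sum_{v_i\in\mathcal N_j^-}w_i .\tag{1}$$

Give each edge $e$ leaving $v_j$ the weight $w_e=w_j$. Summing (1) over a set of nodes shows that the edges leaving the set and the edges entering it have the same total weight. Define

$$W=\sum_{e\in\mathcal E}w_e,\qquad \tau=\big\lfloor (m-1)(W-m/2)\big\rfloor+1 .$$

Since $W\ge m\ge2$, we have $\tau\le m(W-m/2)$. On a balanced digraph all weights equal $1$, so $W=m$.

### C. Node Operation

We restate Algorithm 1 of [1]. Node $v_j$ has an initial state $y_j[0]\in\mathbb Z$. Put $Y=\sum_j y_j[0]$ and $\overline y=Y/n$.

Each node $v_j$ in the set $\mathcal V_p$ of privacy-seeking nodes chooses an integer $L_j\ge\mathcal D_j^+$ and integer offsets $u_j[0],\dots,u_j[L_j]\ge0$. Its later offsets are zero, as are all offsets of the other nodes. Put

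$$\widetilde y_j[0]=y_j[0]-\sum_{l\ge0}u_j[l],\qquad L_{\max}=\max_{v_j\in\mathcal V_p}L_j,$$

with $L_{\max}=-1$ if $\mathcal V_p$ is empty.

Each node keeps a mass $s_j$, called its *state*, and an initially empty *buffer*. It sends successive messages to its out-neighbors in a fixed cyclic order. A message sent at one step arrives at the next.

- **Step $0$.** Each node $v_j$ sets $s_j=(1,\widetilde y_j[0])$ and transmits $s_j$.
- **Step $k\ge1$.** Each node $v_j$ that receives messages adds them to its buffer. If the sum is $\succeq s_j$, the node is *triggered*: it adds its next offset to the second coordinate, takes the result as its state, transmits it, and empties its buffer. Otherwise the sum stays in the buffer.

We write $s_j[k]$ for the state after step $k$ and $q_j^s[k]$ for its ratio. Two facts are immediate.

- **(F1)** The state of a node equals its most recent message and never decreases.
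- **(F2)** Once all offsets have been added, the messages in transit and the buffers sum to $(n,Y)$.

## III. Problem Formulation

The output required in [1] is that, for some positive integer $\alpha$,

$$s_j[k]=(n/\alpha,\;Y/\alpha)\quad\text{for all }v_j\in\mathcal V,\tag{2}$$

and hence that

$$q_j^s[k]=\overline y\quad\text{for all }v_j\in\mathcal V.\tag{3}$$

When two masses of ratio $\overline y$ merge, a state may change although its ratio does not. We therefore distinguish two times.

**Definition 1.** The *consensus time* $\mathcal S_t$ is the first step at which (2) holds and from which (3) holds forever. The *freezing time* $\mathcal S_f$ is the first step from which (2) holds forever with a fixed $\alpha$.

Clearly $\mathcal S_t\le\mathcal S_f$. The two are equal if $\gcd(n,Y)=1$, because a mass with $z\le n$ and ratio $Y/n$ must then be $(n,Y)$.

Finiteness of $\mathcal S_f$ gives consensus in the full sense of [1, Definition 1]. The bound in [1, Theorem 2] can be read as referring to either time. Our counterexample applies to $\mathcal S_t$, so it refutes both readings.

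## IV. Convergence Analysis

*Setup:* Call a step $k\ge1$ *quiet* if every message arriving at that step arrives alone, finds an empty buffer, and triggers its receiver. Over $T$ consecutive quiet steps, each message initially in transit is forwarded $T$ times, and so traces a *walk* of $T$ edges. Only offsets can change its value along the way.

**Lemma 1.** *After every step, some message in transit equals the largest state in the network. At most $2n-2$ steps $k\ge1$ are not quiet.*

*Proof.* The first assertion, a form of [1, Lemma 1], holds after step $0$. If the largest state $M$ is in transit, its receiver is triggered at the next step and transmits a mass $\succeq M$. Nodes that do not transmit still have states $\preceq M$, so the assertion persists.

For the second assertion, let

$$\Phi=2\cdot\#\{\text{messages in transit}\}+\#\{\text{nonempty buffers}\}.$$

Consider a node that receives $r\ge1$ messages. Let $\beta=1$ if its buffer was nonempty and $\beta=0$ otherwise. The contribution $2r+\beta$ to $\Phi$ is replaced by $2$ if the node is triggered and by $1$ if it is not. Thus $\Phi$ never increases, and it decreases at every step that is not quiet. It starts at $2n$ and, by the first assertion, is always at least $2$. ∎

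The next lemma concerns only the digraph.

**Lemma 2.** *Let $a\ge1$, and let $(x_e)_{e\in\mathcal E}$ be numbers such that*

- *a) $|x_e-x_{e'}|\le1$ whenever $e$ and $e'$ leave the same node;*
- *b) for every $S\subseteq\mathcal V$, the sum of $x_e$ over the edges leaving $S$ exceeds the sum over the edges entering $S$ by at most $a$.*

*If $\rho_1\le\dots\le\rho_m$ are the quotients $x_e/w_e$ in increasing order, then $\rho_{i+1}-\rho_i\le a$ for all $i<m$.*

*Proof.* Suppose that $\rho_{i+1}-\rho_i>a$. Quotients of edges leaving the same node differ by at most $1\le a$, so they lie on the same side of this gap. Let $S$ be the set of nodes whose outgoing edges lie above the gap. It is neither empty nor all of $\mathcal V$.

By (1) and strong connectivity, the edges leaving $S$ and those entering $S$ have the same total weight $c\ge1$. The sum of $x_e$ is at least $c\rho_{i+1}$ over the former and at most $c\rho_i$ over the latter. The difference exceeds $a$, contradicting b). ∎

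**Lemma 3.** *Consider $\tau$ consecutive quiet steps and select a nonempty set of their walks. Suppose that, at each node, the transmissions belonging to the selected walks are consecutive among that node's transmissions. Then every node makes at least one such transmission.*

*Proof.* Let $a$ be the number of selected walks and $x_e$ the number of times they use edge $e$. Condition a) holds by the cyclic order. Condition b) holds because a walk leaves a set at most once more than it enters it.

If some node makes no such transmission, then $\rho_1=0$, and Lemma 2 gives $\rho_i\le a(i-1)$. List the edges as $e_1,\dots,e_m$ in the corresponding order. Since $\sum_e x_e=a\tau$ and every weight is at least $1$,

$$\tau\le\sum_{i=1}^m(i-1)w_{e_i}\le\binom m2+(m-1)(W-m)=(m-1)(W-m/2).$$

This contradicts the definition of $\tau$. ∎

We can now state the corrected theorem.

**Theorem 1.** *On every strongly connected digraph, for all initial states, cyclic orders and offsets as in Section II-C,*

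$$\mathcal S_t\le(2n+L_{\max})\,\tau\le m(2W-m)\,(n+L_{\max}/2)\tag{4}$$

*and*

$$\mathcal S_f\le(2n+L_{\max})(\tau+2^m).\tag{5}$$

*In particular, if the digraph is balanced, then*

$$\mathcal S_t\le m^2(n+L_{\max}/2)\le m^2(L_{\max}+1+n).$$

*Proof.* See Appendix A. ∎

**Remark 1.** The case $L_{\max}=-1$ is the algorithm of [2]. It also covers Algorithm 2 of [1], which runs that algorithm after a sum-preserving exchange of offsets. Hence both satisfy $\mathcal S_t\le nm^2$ on balanced digraphs, which is the bound stated in [1, Theorems 1 and 3].

## V. Lower Bounds on the Consensus Time

### A. A counterexample to the original bound

For $n\ge3$, let $\mathcal G_n$ have the edges $v_i\to v_{i+1}$ for $1\le i<n$ and $v_i\to v_1$ for $1<i\le n$. It is strongly connected and has $m=2n-2$ edges. Let each $v_i$ with $1<i<n$ begin its cyclic order with $v_1$.

**Proposition 1.** *On $\mathcal G_n$ with these orders, suppose that $\widetilde y_1[0]\ge\widetilde y_i[0]$ for all $i$ and that $\overline y$ is not an integer. Then $q_n^s[k]\ne\overline y$ for all $k\le2^{n-2}$. In particular, $\mathcal S_t>2^{n-2}$.*

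*Proof.* See Appendix B. ∎

For a concrete instance, take $n=17$, so that $m=32$. Let $y_1[0]=5$ and let all other initial states be $0$. Let $\mathcal V_p$ be any nonempty set of nodes, each using $L_j=3$ and the offsets $1,1,1,1$. Then $\overline y=5/17$, Proposition 1 applies, and

$$\mathcal S_t>2^{15}=32768>21504=m^2(L_{\max}+1+n).$$

This disproves [1, Theorem 2]. With no offsets, the same instance has $\mathcal S_t>32768>17408=nm^2$. So the bounds in [1, Theorems 1 and 3] also fail.

### B. Topological conditions for polynomial convergence

A large value of $W$ can force slow convergence on any strongly connected digraph, however the cyclic orders are chosen.

**Proposition 2.** *Suppose that some $v_j\in\mathcal V_p$ has $w_j=1$ and $u_j[L_j]>0$. Then, for all initial states and cyclic orders,*

$$\mathcal S_t\ge W\left(\frac{L_j+1}{n^2}-m\right).$$

*Proof.* See Appendix C. ∎

If this node also has $L_j=L_{\max}\ge2n^2m$, then Proposition 2 and (4) give

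$$\frac{WL_{\max}}{2n^2}\le\mathcal S_t\le2mWL_{\max}.$$

Consequently, on a family of strongly connected digraphs, the worst-case consensus time is bounded by a polynomial in $n$ and $L_{\max}$ if and only if $W$ is bounded by a polynomial in $n$.

**Remark 2.** On $\mathcal G_n$ we have $w_i=2^{n-1-i}$ for $i<n$ and $w_n=1$, so $W=3\cdot2^{n-2}-1$. No choice of cyclic orders restores a polynomial bound on this family.

## VI. Conclusions and Future Directions

The algorithm of [1] reaches the exact average in finite time on every strongly connected digraph. Its stated time bound is false in general and holds for the consensus time on balanced digraphs.

We have not determined whether the freezing time also obeys that bound on balanced digraphs when $\gcd(n,Y)>1$. The question is how late two identical masses can first meet. It is related to the stabilization of parallel rotor walks [10] and does not affect the value that the nodes compute.

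## References

[1] A. I. Rikos, T. Charalambous, K. H. Johansson, and C. N. Hadjicostis, "Distributed event-triggered algorithms for finite-time privacy-preserving quantized average consensus," arXiv:2102.06778, 2021. Statement numbers refer to this version.

[2] A. I. Rikos and C. N. Hadjicostis, "Event-triggered quantized average consensus via ratios of accumulated values," *IEEE Trans. Autom. Control*, vol. 66, pp. 1293–1300, 2021. See also arXiv:2003.14183.

[3] V. B. Priezzhev, D. Dhar, A. Dhar, and S. Krishnamurthy, "Eulerian walkers as a model of self-organized criticality," *Phys. Rev. Lett.*, vol. 77, pp. 5079–5082, 1996.

[4] V. Yanovski, I. A. Wagner, and A. M. Bruckstein, "A distributed ant algorithm for efficiently patrolling a network," *Algorithmica*, vol. 37, pp. 165–186, 2003.

[5] A. E. Holroyd and J. Propp, "Rotor walks and Markov chains," in *Algorithmic Probability and Combinatorics*, Amer. Math. Soc., 2010. arXiv:0904.4507.

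[6] G. Tardos, "Polynomial bound for a chip firing game on graphs," *SIAM J. Discrete Math.*, vol. 1, pp. 397–398, 1988.

[7] A. Björner and L. Lovász, "Chip-firing games on directed graphs," *J. Algebraic Combin.*, vol. 1, pp. 305–328, 1992.

[8] C. Cooper and A. Frieze, "Stationary distribution and cover time of random walks on random digraphs," arXiv:1103.4317, 2011.

[9] K. Eriksson, "No polynomial bound for the chip firing game on directed graphs," *Proc. Amer. Math. Soc.*, vol. 112, pp. 1203–1205, 1991.

[10] J. Chalopin, S. Das, P. Gawrychowski, A. Kosowski, A. Labourel, and P. Uznański, "Lock-in problem for parallel rotor-router walks," arXiv:1407.3200, 2014.

## Appendix A: Proof of Theorem 1

Divide the steps $1,\dots,(2n+L_{\max})\tau$ into $2n+L_{\max}$ windows of length $\tau$. By Lemma 1, at least $L_{\max}+2$ windows consist entirely of quiet steps. In each of them every node is triggered, by Lemma 3 applied to all the walks. Hence all offsets have been added before quiet window number $L_{\max}+2$ begins.

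During that window, messages keep their values. Let $M$ be the largest of these values. By (F1), a node that has sent $M$ sends only $M$ for the rest of the window. Lemma 3 therefore applies to the walks of value $M$, and every node sends $M$.

At the end of the window, all states and all messages in transit thus equal $M$. All buffers are empty, because every node has been triggered and quiet steps store nothing. If $\alpha$ messages are in transit, (F2) gives $\alpha M=(n,Y)$, which is (2). Every later mass is a sum of copies of $M$, so (3) holds forever. This proves (4).

For (5), repeat the argument with windows of length $\tau+2^m$. After the first $\tau$ steps of quiet window number $L_{\max}+2$, all states and messages equal $M$ and all buffers are empty. This remains true during the other $2^m$ steps of the window.

Such a configuration is determined by which nodes have just transmitted and by each node's position in its cyclic order. There are at most $\prod_j 2\mathcal D_j^+\le\prod_j2^{\mathcal D_j^+}=2^m$ possibilities, so two of these $2^m+1$ configurations coincide. The execution is periodic from then on, and all states remain equal to $M$. ∎

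## Appendix B: Proof of Proposition 1

Fix $k\le2^{n-2}$, and let $f_i$ be the number of transmissions of $v_i$ in steps $0,\dots,k$. For $2\le i<n$, the only in-neighbor of $v_{i+1}$ is $v_i$, which sends it every second message. Each transmission after step $0$ requires an arrival. Therefore $f_{i+1}\le1+f_i/2$, that is, $f_{i+1}-2\le(f_i-2)/2$. Since $f_2\le k+1$,

$$f_n-2\le\frac{k-1}{2^{n-2}}<1 .$$

So $s_n[k]$ is the first or the second message of $v_n$.

We claim that, for $2\le i\le n$, the first message received by $v_i$ has the form $(1,y)$ with $y\ge\widetilde y_1[0]$. This holds for $i=2$. Such a message arrives alone, while the state of $v_i$ is still $(1,\widetilde y_i[0])$, so it triggers the second transmission of $v_i$. That transmission has the same form because offsets are nonnegative. For $i<n$ it is the first message sent to $v_{i+1}$, which proves the claim by induction.

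The first two messages of $v_n$ therefore have $z=1$. Hence $q_n^s[k]$ is an integer and differs from $\overline y$. ∎

## Appendix C: Proof of Proposition 2

Put $k=\mathcal S_t$. Counting step $0$, node $v_j$ adds $u_j[L_j]$ in its transmission number $L_j+2$, which takes place by Appendix A.

Suppose that its preceding transmission, which left its buffer empty, occurred at step $k$ or later. Every message it receives after that was sent at step $k$ or later, and so has ratio $\overline y$ by (F1). Adding the positive offset $u_j[L_j]$ to a sum of such messages produces a state of ratio greater than $\overline y$, contradicting (3). Thus $v_j$ transmits at least $L_j+1$ times in steps $0,\dots,k-1$.

Let $x_e$ count the messages sent along $e$ in those steps. Each node follows its cyclic order and sends at most one message more than is sent to it, so Lemma 2 applies with $a=n$. Since $\sum_e x_e\le nk$, we have $\rho_1\le nk/W$, and hence $\rho_m\le n(k/W+m)$. Node $v_j$ has fewer than $n$ outgoing edges, each of weight $1$. Therefore

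$$L_j+1\le n^2\left(\frac kW+m\right),$$

which is the stated bound. ∎
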